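# A SHORT PROOF OF KLONIAS' THEOREM ON PENALIZED LIKELIHOOD DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Klonias (1984) obtained rates of convergence, in probability and almost surely, for a class of maximum penalized likelihood estimators (MPLE) of the square root of a density on the line. His assumptions are a moment condition, Sobolev smoothness of the root density, and a bandwidth decreasing as a power of the sample size. We give a short, self-contained proof of his theorem for the same class of kernels. The error is bounded through one average of independent vectors in a Hilbert space, and a single truncation settles both modes of convergence. The proof also removes one of the three terms in the rate, improves the bias term, and does not require the root density to have finite penalty.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 60F15.

*Key words and phrases.* Density estimation, penalized likelihood, reproducing kernel, almost sure rates, band-limited majorant.

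## 1. Introduction

Suppose that $X, X_1, X_2,\dots$ are independent with common density $f$ on $\mathbb R$, and put $v=f^{1/2}$. Good and Gaskins (1971) proposed estimating $v$ by maximizing the log-likelihood less a roughness penalty, and DeMontricher, Tapia and Thompson (1975) proved existence and uniqueness for Sobolev penalties. Klonias (1984) generalized the construction by letting a kernel determine the penalty.

Write $\tilde\eta(\omega)=\int e^{-i\omega x}\eta(x)\,dx$ for the Fourier transform and $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$. Throughout, the kernel $k$ is even, continuous and integrable, $\tilde k$ is integrable and positive almost everywhere, and for some integer $s\ge0$,

$$
\int k=1,\qquad \int z^{2j}k(z)\,dz=0\quad(1\le j\le s),\qquad \int z^{2s+2}|k(z)|\,dz<\infty. \tag{1.1}
$$

These are the properties of $k$ used in Sections 2–4 of Klonias (1984). The kernel may change sign. For a bandwidth $h>0$, let $H$ be the space of real $\eta\in L_2(\mathbb R)$ with

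$$
\|\eta\|^2=\frac1{2\pi}\int\frac{|\tilde\eta(\omega)|^2}{\tilde k(h\omega)}\,d\omega<\infty .
$$

The MPLE $u$ of $v$ solves

$$
\max\Big\{\sum_{i=1}^n\log u(X_i)^2-\lambda\|u\|^2:\ u\in H,\ u(X_1)>0,\dots,u(X_n)>0\Big\}, \tag{1.2}
$$

where $\lambda=\lambda_n$ is determined by $\|u\|_2=1$. The density estimator is $f_n=u^2$.

Let $h=h_n$ be nonrandom and of exact order $n^{-t}$, with $0<t<1/2$. We use two assumptions.

**A₁:** $E|X|^\tau<\infty$ for some $\tau>(1-t)^{-1}$.

**A₂:** The weak derivative $v^{(\beta)}$ is in $L_2(\mathbb R)$, for an integer $\beta$ with $1\le\beta\le 2s+2$.

Under A₂ the function $v$ has a bounded continuous version, which we always use.

The main theorem of Klonias (1984), his Theorem 4.1, assumes A₁, A₂ with $\beta=s+2$, and $v\in H$. It asserts that for $\delta>0$ the quantities $|\lambda_n/n-1|$, $\|u-v\|_2$ and $n^{-t/2}\|u-v\|_\infty$ are all

$$
O\big(n^{-(1-\delta-\tau^{-1}-t)/2}+n^{-\xi/2}+n^{-(s+1)t}\big). \tag{1.3}
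$$

The bound holds in probability with $\xi=\frac12+(s+2)t$, and almost surely with $\xi=[\frac14+(s+2)t]\wedge[\frac34-\tau^{-1}-\frac t2]$. Under A₁ and A₂ alone, we prove the almost sure bound (1.3) with the middle term deleted and the last term replaced by $n^{-\beta t}$. The case $\beta=s+2$ contains both of his assertions.

Klonias bounds the error by the norm of a centered average in $H$, and then expands the squared norm into a double sum whose terms may have infinite variance. This calls for a separate treatment of the diagonal, a truncation of pairs, covariance estimates for overlapping pairs, and a further subsequence argument for almost sure convergence. We keep his first inequality and his observation that $f(X)$ has negative moments, but we do not expand the norm, and so those four steps are not needed. Instead we truncate once, at a level set of $f$, and apply an exponential inequality whose proof takes a few lines. We also compare the estimator with a band-limited function lying above $v$. This controls the bias without the assumption $v\in H$.

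Other proofs are available in special cases. The first penalty of Good and Gaskins, for which $k$ is the two-sided exponential density, was studied in Klonias (1982). For that penalty, Eggermont and LaRiccia (1999) proved a pointwise comparison with a kernel estimator and obtained optimal $L_1$ rates, as well as Hellinger bounds. We claim no improvement on their rates. Kozdoba, Perets and Mannor (2023) treat a multivariate estimator of the same type for compactly supported densities. They derive the first inequality from strong convexity and, like Klonias, use the Marcinkiewicz strong law. We know of no earlier proof of (1.3) for the whole class of kernels other than the original one.

Our tools are not new. Reducing the error of a regularized estimator to a Hilbert space average and applying a vector exponential inequality is a standard method in learning theory; see Smale and Zhou (2007) and Steinwart and Christmann (2008). Lemma 3.3 is a crude form of the bound behind Theorem 3.1 of Pinelis (1994), and its proof follows the same plan. Band-limited majorants go back to Beurling and Selberg; see Vaaler (1985). Everything we need is proved below.

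Section 2 reduces (1.2) to the case $\lambda=n$. Section 3 contains three lemmas, and Section 4 contains the theorem.

## 2. On the existence and normalization of the estimators

The space $H$ is a separable Hilbert space, whose inner product we denote by $\langle\cdot,\cdot\rangle$. Put $k_h=h^{-1}k(\cdot/h)$ and $\kappa_x=k_h(\cdot-x)$. Fourier inversion gives

$$
\eta(x)=\langle\kappa_x,\eta\rangle\quad(\eta\in H),\qquad \|\kappa_x\|^2=k(0)/h. \tag{2.1}
$$

From now on, $C$ denotes constants that do not depend on $n$ or $h$. Since $\tilde k$ is bounded, Plancherel's theorem and (2.1) give

$$
\|\eta\|_2+h^{1/2}\|\eta\|_\infty\le C\|\eta\|\quad(\eta\in H),\qquad \|k_h*\sigma\|\le C\|\sigma\|_2\quad(\sigma\in L_2). \tag{2.2}
$$

Consider the strictly concave functional

$$
L(\eta)=n^{-1}\sum_{i=1}^n\log\eta(X_i)-\tfrac12\|\eta\|^2
$$

on the open convex set of those $\eta\in H$ that are positive at $X_1,\dots,X_n$. With probability one this set is nonempty, since it contains the function $g$ of Lemma 3.2. Projection onto the span of the $\kappa_{X_i}$ preserves the values $\eta(X_i)$ and does not increase the norm. Within this finite-dimensional span, $L$ tends to $-\infty$ at infinity and at the boundary of its domain. Hence $L$ has a unique maximizer $w$, and differentiation at $w$ gives

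$$
\langle w,\eta\rangle=n^{-1}\sum_{i=1}^n\frac{\eta(X_i)}{w(X_i)},\qquad\eta\in H. \tag{2.3}
$$

The criterion in (1.2), evaluated at $(n/\lambda)^{1/2}\eta$, equals $2nL(\eta)+n\log(n/\lambda)$. Its maximizer is therefore $(n/\lambda)^{1/2}w$, and the normalization yields

$$
\lambda_n/n=\|w\|_2^2,\qquad u=w/\|w\|_2. \tag{2.4}
$$

## 3. Preliminary lemmas

The first lemma is the inequality in Lemma 3.1 of Klonias (1984), with an arbitrary comparison function in place of $v$.

**LEMMA 3.1.** *If $g\in H$ is positive at $X_1,\dots,X_n$, then*

$$
\|w-g\|\le\Big\|n^{-1}\sum_{i=1}^n\frac{\kappa_{X_i}}{g(X_i)}-g\Big\|.
$$

**PROOF.** Let $\eta=w-g$. At each observation, $\eta/g-\eta/w=\eta^2/(gw)\ge0$. Hence, by (2.3) and (2.1),

$$
\|\eta\|^2=n^{-1}\sum_{i=1}^n\frac{\eta(X_i)}{w(X_i)}-\langle g,\eta\rangle\le\Big\langle n^{-1}\sum_{i=1}^n\frac{\kappa_{X_i}}{g(X_i)}-g,\ \eta\Big\rangle .
$$

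Apply the Cauchy–Schwarz inequality. □

The next lemma supplies the comparison function. We choose it above $v$, so that the weights $1/g(X_i)$ are no larger than $1/v(X_i)$.

**LEMMA 3.2.** *Under* A₂*, for each $h>0$ there is a nonrandom $g\in H$ such that $g\ge v$ and*

$$
\|g-v\|_2+h^{1/2}\|g-v\|_\infty+\|k_h*g-g\|\le Ch^\beta .
$$

**PROOF.** Fix $a>0$ such that $\tilde k\ge\frac12$ on $[-a,a]$, and put $\ell=h/a$. Call a real $\eta\in L_2$ *band-limited* if $\tilde\eta$ vanishes outside $[-1/\ell,1/\ell]$. Such a function lies in $H$, and $\|\eta\|\le\sqrt2\,\|\eta\|_2$.

Write $v=v_0+v_1$, where $\tilde v_0=\tilde v\,1_{[-1/\ell,1/\ell]}$. By Plancherel's theorem,

$$
\|v_1\|_2\le\ell\|v_1'\|_2\le\ell^\beta\|v^{(\beta)}\|_2 .
$$

Thus $\rho=|v_1|+\ell|v_1'|$ satisfies $\|\rho\|_2\le Ch^\beta$.

Let $\psi(x)=8x^{-2}\sin^2(x/2)$, a multiple of the Fejér kernel. Then $\psi\ge1_{[-1,1]}$, and $\psi_\ell=\ell^{-1}\psi(\cdot/\ell)$ is band-limited. Averaging the inequality $|v_1(x)|\le|v_1(y)|+\int_x^{x+\ell}|v_1'|$ over $y\in[x,x+\ell]$ gives

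$$
|v_1(x)|\le\ell^{-1}\int_x^{x+\ell}\rho\le(\psi_\ell*\rho)(x).
$$

The function $g=v_0+\psi_\ell*\rho$ is band-limited, and the last inequality shows that $0\le g-v\le2\,\psi_\ell*\rho$. By Young's inequality,

$$
\|g-v\|_2\le2\|\psi\|_1\|\rho\|_2,\qquad\|g-v\|_\infty\le2\ell^{-1/2}\|\psi\|_2\|\rho\|_2,
$$

which bounds the first two terms.

By (1.1) and Taylor's formula, $|1-\tilde k(\omega)|\le C\min(1,|\omega|^{2s+2})\le C|\omega|^\beta$. Hence $\|k_h*v-v\|_2\le Ch^\beta$. Since $k_h*g-g$ is band-limited,

$$
\|k_h*g-g\|\le\sqrt2\,\big\{\|k_h*v-v\|_2+(1+\|k\|_1)\|g-v\|_2\big\}\le Ch^\beta. \qquad\square
$$

**LEMMA 3.3.** *Let $Z_1,\dots,Z_n$ be independent random vectors in a real separable Hilbert space, with $EZ_i=0$ and $\|Z_i\|\le1$. Then*

$$
E\exp\Big\|\sum_{i=1}^nZ_i\Big\|\le\exp\Big(1+3\sum_{i=1}^nE\|Z_i\|^2\Big).
$$

**PROOF.** Put $N(x)=(1+\|x\|^2)^{1/2}$. For a fixed vector $x$, concavity of the square root and $N(x)\ge1$ give

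$$
N(x+Z_i)\le N(x)+\Delta,\qquad \Delta=\langle x,Z_i\rangle/N(x)+\tfrac12\|Z_i\|^2 .
$$

Here $E\Delta=\frac12E\|Z_i\|^2$ and $|\Delta|\le\frac32\|Z_i\|$. Since $e^y\le1+y+y^2$ for $|y|\le\frac32$, we have $Ee^\Delta\le1+3E\|Z_i\|^2$. Therefore

$$
Ee^{N(x+Z_i)}\le e^{N(x)}\exp(3E\|Z_i\|^2).
$$

Apply this conditionally with $x=Z_1+\dots+Z_{i-1}$, for $i=n,\dots,1$, and use $N(0)=1$ and $\|x\|\le N(x)$. □

## 4. On the rates of convergence of the estimators

**THEOREM 4.1.** *Let $k$ and $h$ be as in Section 1, and assume* A₁ *and* A₂*. For $\delta>0$ put*

$$
\varepsilon_n=n^{-(1-\delta-\tau^{-1}-t)/2}+n^{-\beta t}.
$$

*Then, with probability one,*

(i) $|\lambda_n/n-1|=O(\varepsilon_n)$,

(ii) $\|u-v\|_2=O(\varepsilon_n)$,

(iii) $\|u-v\|_\infty=O(n^{t/2}\varepsilon_n)$.

**PROOF.** Decreasing $\delta$ strengthens the assertion, so by A₁ we may assume that $\varepsilon_n\to0$.

*Truncation.* Define $r\in(0,1)$ by $1/r=1+\tau^{-1}+\delta/2$. Distinguishing whether or not $f(x)\ge(1+|x|)^{-\tau/r}$, we find

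$$
f(x)^{1-r}\le(1+|x|)^\tau f(x)+(1+|x|)^{-1-\tau\delta/2}.
$$

Hence $J=E[f(X)^{-r}]=\int f^{1-r}$ is finite. The sets $D_n=\{x:f(x)\ge n^{-1/r}\}$ increase to $\{f>0\}$. Since $P(X\notin D_n)=P(f(X)^{-r}>n)$,

$$
P(X\notin D_n)\le J/n,\qquad\sum_{n\ge1}P(X_n\notin D_n)\le J. \tag{4.1}
$$

By the Borel–Cantelli lemma, almost surely $X_i\in D_i$ for all but finitely many $i$, and each exceptional observation belongs to $D_n$ for large $n$. Thus, almost surely, $X_1,\dots,X_n$ all lie in $D_n$ for large $n$.

For each $n$, take $g$ from Lemma 3.2. For $i\le n$, put $Y_i=\kappa_{X_i}/g(X_i)$ if $X_i\in D_n$, and $Y_i=0$ otherwise. These are bounded, independent, identically distributed vectors in $H$. Let $\bar Y$ be their average. By Lemma 3.1, almost surely for large $n$,

$$
\|w-g\|\le\|\bar Y-EY_1\|+\|EY_1-g\|. \tag{4.2}
$$

*The random term.* Let $B=(k(0)n^{1/r}/h)^{1/2}$. By (2.1) and $g^2\ge f$,

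$$
\frac{\|Y_i\|^2}{B^2}\le\Big(\frac{f(X_i)^{-r}}n\Big)^{1/r}1_{D_n}(X_i)\le\min\Big\{1,\frac{f(X_i)^{-r}}n\Big\}.
$$

So $Z_i=(Y_i-EY_i)/(2B)$ satisfies $\|Z_i\|\le1$ and $\sum_{i\le n} E\|Z_i\|^2\le J/4$. Lemma 3.3 and Markov's inequality give

$$
P\Big(\|\bar Y-EY_1\|>\frac{4B\log n}n\Big)=P\Big(\Big\|\sum_{i=1}^n Z_i\Big\|>2\log n\Big)\le\frac{e^{1+J}}{n^2}.
$$

These probabilities are summable, and $B/n=O(n^{-(1-\delta/2-\tau^{-1}-t)/2})$. Hence $\|\bar Y-EY_1\|=O(\varepsilon_n)$ almost surely.

*The bias.* Let $\sigma=f/g$ on $D_n$ and $\sigma=0$ elsewhere. Point evaluation is continuous on $H$, so the mean of $Y_1$ can be computed pointwise, which gives $EY_1=k_h*\sigma$. On $D_n$,

$$
0\le g-\sigma=(g-v)(1+v/g)\le2(g-v),
$$

while off $D_n$ we have $g-\sigma=(g-v)+v$. By (4.1), it follows that $\|g-\sigma\|_2\le2\|g-v\|_2+(J/n)^{1/2}$. Now (2.2) and Lemma 3.2 give

$$
\|EY_1-g\|\le C\|\sigma-g\|_2+\|k_h*g-g\|\le C(h^\beta+n^{-1/2})=O(\varepsilon_n).
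$$

*Normalization.* By (4.2), $\|w-g\|=O(\varepsilon_n)$ almost surely. Using (2.2) and Lemma 3.2 again, we obtain

$$
\|w-v\|_2+h^{1/2}\|w-v\|_\infty=O(\varepsilon_n)\quad\text{a.s.} \tag{4.3}
$$

Since $\|v\|_2=1$, this implies $\|w\|_2=1+O(\varepsilon_n)$, and (i) follows from (2.4). Parts (ii) and (iii) follow from (4.3), the boundedness of $v$, and the identity

$$
u-v=\frac{(w-v)+(1-\|w\|_2)\,v}{\|w\|_2}. \qquad\square
$$

**COROLLARY 4.1** (Klonias, 1984, Theorem 4.1). *Let $k$ and $h$ be as in Section 1, and assume* A₁ *and $v^{(s+2)}\in L_2$. Then $|\lambda_n/n-1|$, $\|u-v\|_2$ and $n^{-t/2}\|u-v\|_\infty$ satisfy* (1.3)*, both almost surely and in probability, for every $\delta>0$ and either value of $\xi$.*

**PROOF.** Since $s+2\le2s+2$, Theorem 4.1 applies with $\beta=s+2$. Then $\varepsilon_n$ is at most the sum of the first and last terms in (1.3). An almost sure bound $O(\varepsilon_n)$ implies the bound $O_p(\varepsilon_n)$. □

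Balancing the two terms of $\varepsilon_n$ gives the following rates for the density estimator.

**COROLLARY 4.2.** *Let $k$ be as in Section 1. Assume* A₂ *and $E|X|^\tau<\infty$ for some $\tau>1$, and let $h$ be of exact order $n^{-t}$ with $t=(1-\tau^{-1})/(2\beta+1)$. Then for every $\delta>0$, with probability one,*

$$
\|f_n-f\|_1+\|f_n-f\|_2=O(n^{-\beta t+\delta}),\qquad\|f_n-f\|_\infty=O(n^{-(\beta-1/2)t+\delta}).
$$

**PROOF.** For this $t$, assumption A₁ holds and $\varepsilon_n=O(n^{-\beta t+\delta/2})$. Part (iii) of the theorem, with $\delta$ small, shows that $\|u-v\|_\infty\to0$. Now use $\|f_n-f\|_1\le2\|u-v\|_2$ and $|f_n-f|\le(2\|v\|_\infty+\|u-v\|_\infty)\,|u-v|$. □

**REMARK 4.1.** Suppose that $s=0$, that $v''\in L_2$, and that $X$ has moments of all orders. For every $\gamma<2/5$, Corollary 4.2 gives a bandwidth for which $\|f_n-f\|_1=O(n^{-\gamma})$ almost surely. The corresponding limiting exponents in Proposition 4.1 of Klonias (1984) are $1/3$ in probability and $3/10$ almost surely.

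**REMARK 4.2.** The original proof uses the estimate $\|v\|^2-1=O(h^{2s+2})$, which is equation (4.1) there. If this is granted along with the hypotheses of that paper, then

$$
\|k_h*v-v\|^2=\Big(\int v\,(k_h*v)-1\Big)+\big(\|v\|^2-1\big)=O(h^{2s+2}).
$$

One may then take $g=v$ and $\beta=s+1$, and obtain (1.3) without the construction in Lemma 3.2. We have kept the lemma for two reasons. First, the dominated convergence argument for that estimate needs control of $1/\tilde k(h\omega)$ uniformly in $h$, which is not evident for a general kernel. Second, the condition $v\in H$ can be severe. For the normal kernel it forces $v$ to be an entire function, and so excludes every density with compact support.

## REFERENCES

DEMONTRICHER, G. F., TAPIA, R. A. and THOMPSON, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3** 1329–1348.

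EGGERMONT, P. P. B. and LARICCIA, V. N. (1999). Optimal convergence rates for Good's nonparametric maximum likelihood density estimator. *Ann. Statist.* **27** 1600–1615.

GOOD, I. J. and GASKINS, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58** 255–277.

KLONIAS, V. K. (1982). Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function. *Ann. Statist.* **10** 811–824.

KLONIAS, V. K. (1984). On a class of nonparametric density and regression estimators. *Ann. Statist.* **12** 1263–1284.

KOZDOBA, M., PERETS, B. and MANNOR, S. (2023). Sobolev space regularised pre density models. arXiv:2307.13763.

PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

SMALE, S. and ZHOU, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.* **26** 153–172.

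STEINWART, I. and CHRISTMANN, A. (2008). *Support Vector Machines.* Springer, New York.

VAALER, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc. (N.S.)* **12** 183–216.
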